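\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Os}{O^{*}}
\newcommand{\T}{^{\intercal}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Quantum advantage for learning deep neural networks\\ with periodic activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lewis, Gilboa and McClean proposed the periodic neuron as a real-valued model on which quantum data is more useful than classical data. Their algorithm concerns one neuron and nearly flat product distributions. We prove an advantage for the deep networks built from such neurons. A random fully connected cosine network of any polynomial depth, with polynomially large weights, can be learned in polynomial time from quantum statistical queries. The input distribution can be unknown and correlated, provided that it is Fourier-concentrated and has a bounded second moment. The algorithm recovers every layer from slightly noisy labels of logarithmically many bits, although the network amplifies errors exponentially with its depth. Classical statistical query algorithms need exponential resources for the same task. Up to nearly linear depth, no efficient algorithm solves it from classical examples unless learning with errors is easy at subexponential modulus.
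\end{abstract}

\section{Introduction}

Most of modern machine learning uses deep networks, yet most guarantees for learning neural networks concern shallow ones. The same is true in quantum learning theory, where the data are superpositions of labeled examples~\cite{BJ}, or expectation values in such states, called quantum statistical queries (QSQs)~\cite{AGY}. To understand what quantum data can do for machine learning, one would like to know whether it helps with depth.

Lewis, Gilboa and McClean~\cite{LGM} brought real-valued neural models into this setting. They studied a periodic neuron, such as $x\mapsto\cos(w\T x)$, which is hard for several kinds of classical learners~\cite{Shamir,SVWX,SZB}. Their quantum algorithm is based on period finding. It applies to product distributions whose marginal densities vary by about ten percent at most on a box. They motivate the model as the unit from which networks with periodic activations~\cite{SIREN} are built. They also ask whether the advantage extends to general Fourier-concentrated distributions, and whether it holds against all classical statistical query (SQ) algorithms or all efficient classical algorithms. This leads to our question:
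\begin{center}
\textit{Can quantum data be used to learn a whole deep network of periodic neurons,\\ when classical data provably cannot?}
\end{center}

We show that it can. We consider dense cosine networks of width $d$ and depth $L$, with random biases and Gaussian weights of standard deviation $R$. Once $R$ exceeds a fixed polynomial in the other parameters, we recover all layers with $\poly(R)$ QSQs and $\poly(R)$ time. The exponent does not depend on $L$, and the depth may exceed the width. The input density need not be known, flat, log-concave or a product. For Gaussian inputs we prove both kinds of classical hardness mentioned above, for the same random networks.

Our result is a separation between quantum examples and classical random examples, as in~\cite{LGM}. Gaussian quantum examples have also been used to obtain a polynomial speedup for a single threshold neuron~\cite{KNW}. With the stronger ability to choose inputs, classical algorithms learn networks with one hidden layer~\cite{CKM,Liu}, products of weight matrices in deep smooth networks~\cite{FFKR}, and certain deep polynomial networks~\cite{TCDF}. From classical examples there are algorithms for sparse random generative networks~\cite{ABGM}, an approximation scheme for random networks of constant depth at standard initialization~\cite{DSV}, and algorithms for deep hierarchies whose intermediate labels are provided~\cite{Dan}. Deep random sign networks are hard for SQ algorithms~\cite{DGKP}. We know of no earlier published result in which quantum examples make a classically hard family of dense networks of polynomial depth efficiently learnable.

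\section{Results}

\subsection{Problem definition}

A \emph{deep periodic network} of width $d$ and depth $L$ is the function $f:\RR^d\to\RR$ given by
\begin{equation}\label{eq:net}
z_0=x,\qquad \theta_\ell=W_\ell z_{\ell-1}+b_\ell,\qquad z_\ell=\cos\theta_\ell\quad(1\le\ell\le L),\qquad f(x)=a\T z_L .
\end{equation}
Here $W_\ell\in\RR^{d\times d}$, and the cosine acts coordinatewise. In a \emph{random} network of gain $R$, we have $W_\ell=RV_\ell$, the entries of $V_\ell$ and $a$ are standard Gaussians, and the biases are uniform in $[0,2\pi)$. All of these are independent.

The inputs have an unknown density $p=\varphi^2$, fixed independently of the network. We call $p$ \emph{$B$-smooth} if
\begin{equation}\label{eq:smooth}
\E_{x\sim p}|x|^2\le B^2,\qquad \|\nabla\varphi\|_{L^2}\le B,\qquad \|\nabla^2\varphi\|_{L^2}\le B .
\end{equation}
The last two conditions are Fourier concentration in the sense of~\cite{Shamir,LGM}. If the part of $\hat\varphi$ outside each radius $r$ has norm at most $(B_0/r)^3$, where $B_0\ge1$, they hold with $B=O(B_0^2)$ by Plancherel's theorem. Correlated Gaussians, Gaussian mixtures and logistic distributions with polynomially bounded locations, scales and inverse scales are all $\poly(d)$-smooth.

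The learner has QSQ access to a discretization of $\int\varphi(x)|x\rangle|f(x)\rangle\,dx$. The label register has $O(\log R)$ bits and may contain inverse-polynomial adversarial noise. The goal is a network $\hat f$ with $\E_{x\sim p}(\hat f(x)-f(x))^2\le\epsilon$. Appendix~\ref{app:problem} gives the details.

\subsection{Classical hardness}

A constant predictor has squared error about $d/2$. With classical data it is hard to do much better.

\begin{theorem}[Classical hardness; informal version of Theorems~\ref{thm:sq} and~\ref{thm:lwe}]\label{thm:hard}
Consider random deep periodic networks with standard Gaussian inputs, in the parameter range of Theorem~\ref{thm:informal}.
\begin{enumerate}
\item An SQ algorithm that reaches error $d/4$ needs $R^{\Omega(d)}$ queries or tolerance $R^{-\Omega(d)}$, even with exact labels.
\item For $R=\poly(d)$, a polynomial-time algorithm that reaches error $1$ from classical examples yields a polynomial-time algorithm for learning with errors (LWE) in dimension $d$ with modulus $R^{O(L)}$.
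\end{enumerate}
\end{theorem}

The first part allows arbitrary statistical queries, not only correlational ones. The second also applies to quantum computers that receive classical examples. The modulus is polynomial at constant depth, and subexponential when $L\le d^{1-c}$ for a constant $c>0$. LWE is believed to be hard in both cases.

\subsection{Quantum algorithm}

\begin{theorem}[Learning deep networks; informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $d\ge\operatorname{polylog}(L)$ and $R\ge\poly(d,L,B,1/\epsilon)$, for suitable fixed polynomials. For every $B$-smooth input distribution, a random deep periodic network can be learned to error $\epsilon$, with probability $0.99$, using $\poly(R)$ time and $\poly(R)$ QSQs of tolerance $1/\poly(R)$. Up to the symmetries of the network, the algorithm recovers the weights and biases of layer $\ell$ to accuracy $R^{-1/5-(L-\ell)/2}$.
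\end{theorem}

Each query can be simulated efficiently by measuring copies of the example state one at a time. We obtain the following separation.

\begin{corollary}[Informal]
For every polynomial depth there is a polynomial gain at which random deep periodic networks with Gaussian inputs are learnable in polynomial time from quantum examples, while classical SQ algorithms need exponential resources. For $L\le d^{1-c}$, the advantage holds over every polynomial-time learner with classical examples, assuming that LWE with subexponential modulus is hard.
\end{corollary}

Our starting observation is that the cosine is even as well as periodic. As a function of $\theta_\ell$, the rest of the network is unchanged when any one coordinate is negated. Its power spectrum therefore has exact reflection symmetries, however many layers follow. The axes of these reflections, seen from $z_{\ell-1}$, are the rows of $W_\ell$. Quantum data gives access to this spectrum, so one may hope to remove the layers one at a time.

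The difficulty is that each layer multiplies errors by about $R$. To reach layer $L$, we must know the first layer to exponential precision, although each query is only polynomially precise. We obtain this precision from the amplification itself. Whenever a new layer has been found, we measure the errors in its phases and use them to correct all earlier layers. This can work only if the systematic error of every measurement is well below $1/R$. Much of the proof is devoted to achieving that accuracy.

\section{Discussion}

The advantage proposed in~\cite{LGM} for one neuron persists through polynomially many dense layers, without a product structure on the inputs. The learner also returns the parameters of the network, which matters if the aim is to understand the model behind the data.

The theorem has limits. The gain is a large polynomial, far above the scale of the hidden weights used in practice~\cite{SIREN}, and we have not optimized any exponent. The layers are square and random, and the activation is a known cosine. In these respects our setting does not contain that of~\cite{LGM}, which allows a worst-case weight vector and an unknown finite cosine series. Moreover, our queries estimate correlations between labels at pairs of nearby points. A classical learner who could choose its inputs could estimate these as well, so we claim no advantage over such a learner.

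Two questions seem most important. Can the gain be lowered to a constant? Our arguments separate the length scales of consecutive layers, and this separation disappears at constant gain. Can layers be wider than their inputs? Our changes of coordinates require each layer to be locally invertible.

\section{Methods}

\subsection{Classical hardness}

For two typical inputs, a random first layer produces phase vectors that are almost independent and uniform. Every statistical query therefore concentrates at a value that does not depend on the first layer. For the cryptographic bound, we hide LWE secrets inside $W_1$ and let the reduction evaluate the remaining layers. This uses the connection between periodic neurons and continuous LWE~\cite{SZB,BRST}, and the Gaussian preimage sampling of~\cite{GVV}.

\subsection{Quantum algorithm}

\subsubsection{Measuring in learned coordinates}

Projecting the label register onto a suitable vector leaves the wave function $\varphi e^{\ii Rf}$. Its local frequency is $R\nabla f$, as in Jordan's gradient algorithm~\cite{Jordan}. We need this frequency in the coordinates of a hidden layer, which are exponentially distorted relative to $x$. We therefore interfere $x$ with a Gaussian cloud of neighbors whose shape is given by the inverse Jacobian of the layers learned so far. The observable is a weighted discriminant of a Markov chain, a construction due to Szegedy~\cite{Szegedy}. A small error in the Jacobian changes the cloud only slightly in total variation. Consequently the measurement is stable even though $f$ is extremely rough.

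\subsubsection{Learning a new layer}

The frequencies can range over exponentially many scales, so we use statistics that depend almost only on their directions. We whiten them by a variant of Tyler's estimator~\cite{Tyler}, with a contraction argument taken from the computation of Lewis weights~\cite{CP}. Fourth moments then reveal the reflection axes, as in independent component analysis~\cite{CS,FJK}. The coordinates are not independent here. Exact reflection symmetry supplies the precision, and a coarse moment estimate supplies the spectral gap. A one-dimensional search along each axis finds the length of the weight vector and its bias.

\subsubsection{Correcting the earlier layers}

The phase error in the newest layer is almost linear in the parameter errors, so we correct it by a Gauss--Newton step. That higher layers can improve lower ones is also the principle of backward feature correction~\cite{AZL}, in a different model. Two further ingredients make the step work at any depth. We show that errors in different layers cannot cancel, losing only a fixed polynomial factor. We also discard a small fraction of inputs with unusually large Jacobians, in the spirit of outlier removal~\cite{DV}. The remaining linear system is polynomially well conditioned.

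\section*{Data availability}
This work is theoretical and uses no data sets.

\appendix

\section{Preliminaries}

A QSQ to a state $|f\rangle$ consists of an observable $O$ with $\|O\|\le1$. The answer is any number within the tolerance $\tau$ of $\langle f|O|f\rangle$. Diagonal observables give classical statistical queries.

We write $|v|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\circ$ for the coordinatewise product. The torus is $(\RR/2\pi\ZZ)^d$, and $\av{G}$ is the mean of a function $G$ on it. Besides standard concentration inequalities, we use three facts.
\begin{enumerate}
\item[(F1)] A $d\times d$ standard Gaussian matrix satisfies $\Pr(\|V^{-1}\|\ge t)\le2.35\sqrt d/t$~\cite{SST}.
\item[(F2)] If $h:\RR\to\RR$ is $c$-Lipschitz, then $\|h(X)-h(Y)\|_F\le c\|X-Y\|_F$ for symmetric $X,Y$. If all eigenvalue gaps of $X$ are at least $\gamma$, then the unit eigenvectors of $X$ and $Y$ agree, up to sign, within $O(\|X-Y\|/\gamma)$.
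\item[(F3)] The state whose amplitudes are the square roots of a finely discretized Gaussian density can be prepared coherently from its mean and covariance, in time polynomial in the dimension and the number of bits of precision~\cite{KW}.
\end{enumerate}

\section{Detailed problem statement}\label{app:problem}

Inputs lie on the grid $2^{-n}\ZZ^d\cap[-2^n,2^n)^d$, where $n$ is a sufficiently large fixed polynomial in $d$, $L$ and $\log R$. Let $p_x$ be the probability of the cell of $x$, conditioned on this box. Labels lie in $\mathcal Y=R^{-5}\ZZ\cap[-2d,2d]$. A labeling $y(x)\in\mathcal Y$ is \emph{admissible} if
\[
\sum_xp_x\,(y(x)-f(x))^2\le R^{-8}.
\]
For the typical networks of Lemma~\ref{lem:typical}, rounding $f$ gives an admissible labeling. An adversary who knows the network may choose any other. The example state is $|f\rangle=\sum_x\sqrt{p_x}\,|x\rangle|y(x)\rangle$, and a classical example is the result of measuring it.

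Three operations preserve $f$: permuting the neurons of a layer; negating the incoming weights and the bias of a neuron; and adding $\pm\pi$ to a bias while negating the outgoing weights. We call their compositions \emph{relabelings}.

\begin{theorem}[Guarantee]\label{thm:main}
There is an absolute constant $C_0$ for which the following holds. Let $L,B\ge1$ and $0<\epsilon\le1$, and suppose that
\begin{equation}\label{eq:range}
d\ge(C_0\log 2L)^{C_0},\qquad R\ge(dLB/\epsilon)^{C_0}.
\end{equation}
There is an algorithm that is given $d,L,R$, runs in time $\poly(R)$, and makes efficiently implementable QSQs of tolerance $R^{-9}$. For every $B$-smooth $p$ and every choice of admissible labelings, with probability at least $0.99$ over the network and the algorithm, it outputs a network $\hat f$ of the form~\eqref{eq:net} with $\E_{x\sim p}(\hat f-f)^2\le\epsilon$. Moreover, after a relabeling of the target, $|\hat a-a|\le\epsilon$ and
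\[
\|(\hat W_\ell-W_\ell,\ \hat b_\ell-b_\ell)\|_F\le R^{-1/5-(L-\ell)/2}\qquad(1\le\ell\le L).
\]
\end{theorem}

\paragraph{Conventions.} Put $N=R^{1/C}$, where $C$ is a large absolute constant. We choose $C_0$ after $C$, so that $d,L,B,1/\epsilon,\log R\le N^{1/10}$ and $d$ is as large as needed. The notation $\Os(X)$ means a quantity of norm at most $N^{O(1)}X$, and $K$ denotes a factor $N^{O(1)}$ that may change between occurrences. \emph{These exponents are absolute. They do not depend on $C$ or on the layer.} Whenever we treat $\Os(R^{-c})$ as small, we impose one of finitely many lower bounds on $C$. Terms $o(1)$ tend to zero with $d$, uniformly in all indices. We fix
\[
\kappa=N^2,\qquad s=N^{-25},\qquad \lambda=N^{-2},
\]
and a smooth, efficiently computable, nonincreasing function $\omega$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$.

\section{Properties of deep periodic networks}

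Put $\theta_0=x$ and $\tilde z_k=(z_k,1)$. The Jacobians of the layers are
\[
D_0=W_1,\qquad D_k=-W_{k+1}\diag(\sin\theta_k),\qquad J_{\ell,k}=D_{\ell-1}\cdots D_k=\frac{\partial\theta_\ell}{\partial\theta_k},\qquad J_{\ell,\ell}=I.
\]
The \emph{tail} $f_\ell$ is the function on the torus with $f(x)=f_\ell(\theta_\ell(x))$. It is even in each coordinate. We write
\[
F_\ell=e^{\ii Rf_\ell},\qquad g_\ell=R\nabla f_\ell=-R\,J_{L,\ell}\T\diag(\sin\theta_L)\,a .
\]

A point $x\in\mathbb C^d$ is \emph{$\sigma$-regular below $\ell$} if $|x|\le1/\sigma$, and $|\sin\theta_{k,j}(x)|\ge\sigma$ and $|\operatorname{Im}\theta_{k,j}(x)|\le1$ for all $1\le k<\ell$ and all $j$. If no layer is named, we mean $\ell=L+1$. If $\sigma$ is omitted, it is a constant multiple of $s$. For an input $\vartheta$ of a tail, the definition refers only to the layers of that tail.

\subsection{Typical networks}

\begin{lemma}\label{lem:typical}
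With probability $1-o(1)$, a random network has the following properties, for an absolute constant $c>0$.
\begin{enumerate}
\item[(T1)] The singular values of each $V_\ell$, and the absolute values of all entries of $V_\ell$ and $a$, lie in $[1/\kappa,\kappa]$. The rows of $V_\ell$ and the vector $a$ have norms in $[0.9\sqrt d,1.1\sqrt d]$.
\item[(T2)] A point $x\sim p$ is $2s$-regular except with probability $N^{-20}$. For each $\ell$, except with probability $N^{-20}$, a uniform input $\vartheta$ of the tail $f_\ell$ is $2s$-regular and satisfies $|g_\ell|\ge s^2R\|J_{L,\ell}\|$. We call such $\vartheta$ good.
\item[(T3)] For $\ell<L$ and uniform $\vartheta'$, let $u=V_{\ell+1}\T g_{\ell+1}(\vartheta')/|g_{\ell+1}(\vartheta')|$. Then $\|u\|_\infty\le d$ almost surely. Except with probability $e^{-d^c}$, we have $\|u\|_\infty\le d^{0.01}$ and $|u|^2=(1+o(1))d$. For $j\ne k$,
\[
\E u_j^2=1+o(1),\qquad \E u_j^2u_k^2=1+o(1),\qquad \E u_j^4=3+o(1).
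\]
\end{enumerate}
\end{lemma}

\begin{proof}
Property (T1) follows from (F1), Gaussian tail and density bounds, and a union bound.

For a fixed input, the random biases make the phases of all subsequent layers independent, uniform, and independent of the weights. Jointly over the input and the network, regularity thus fails with probability $O(dLs+B^2s^2)$. If $v$ is a top left singular vector of $J_{L,\ell}$, then $|g_\ell|\ge R\|J_{L,\ell}\|\,|a\T(v\circ\sin\theta_L)|$. At a regular point $|v\circ\sin\theta_L|\ge s$, and $a$ is independent of this vector. So the last factor is below $s^2$ with probability at most $s$. Markov's inequality and a union bound over $\ell$ give (T2).

For (T3), first treat both $\vartheta'$ and the network as random. The vector $g_{\ell+1}(\vartheta')$ is proportional to $\sin\vartheta'\circ Z$. Here $Z=a$ if $\ell+1=L$, and otherwise $Z=V_{\ell+2}\T g_{\ell+2}/|g_{\ell+2}|$. In both cases $Z$ is a standard Gaussian vector independent of $\vartheta'$, by the independence just noted. Let $v$ consist of the absolute values of the entries of $g_{\ell+1}/|g_{\ell+1}|$. The matrix $V=V_{\ell+1}$ is independent of $g_{\ell+1}(\vartheta')$, so $u$ is also standard Gaussian. Except with probability $e^{-d^{\Omega(1)}}$, the asserted high-probability bounds on $u$ hold, and
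\[
\|v\|_\infty\le d^{-0.4},\qquad \max_{i,j}|V_{ij}|\le d^{0.01},\qquad \Gamma_{jk}:=\sum_iV_{ij}V_{ik}v_i^2=\mathbf 1_{j=k}+O(d^{-0.1}).
\]
The last estimate is Bernstein's inequality. By Markov's inequality and~\eqref{eq:range}, a $1-o(1)$ fraction of networks satisfy these bounds for all $\ell$, outside a set of $\vartheta'$ of measure $e^{-d^c}$. Fix such a network. The bound on $V$ gives $\|u\|_\infty\le d$. Since $f_{\ell+1}$ is even in each coordinate, the signs of the entries of $g_{\ell+1}$ are uniform given $v$. Hence, for all $j,k$,
\[
\E[u_j^2\mid v]=\Gamma_{jj},\qquad \E[u_j^2u_k^2\mid v]=\Gamma_{jj}\Gamma_{kk}+2\Gamma_{jk}^2-2\sum_iV_{ij}^2V_{ik}^2v_i^4 .
\]
The moment estimates follow.
\end{proof}

These properties are invariant under relabeling. Except in Appendix~\ref{app:hard}, we fix a network that has them. Then $|f|\le2d$, and $f_\ell$ and $F_\ell$ are $R^{2L}$-Lipschitz. At a point that is regular below $\ell$,
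\begin{equation}\label{eq:expand}
\|D_k\|\le KR,\qquad \|D_k^{-1}\|\le K/R\qquad(k<\ell).
\end{equation}

\subsection{Local coordinates and perturbations}

The matrices $J_{\ell,k}$ may have exponentially large condition numbers. The next lemma shows that they are nevertheless stable when earlier factors are perturbed less than later ones.

\begin{lemma}\label{lem:product}
Let $x$ be regular below $\ell$. Suppose that $D_k'=D_k(I+E_k)$ and $\|E_k\|\le\eta R^{-(\ell-1-k)/2}$ for $k<\ell$, where $\eta\le1/K$ for a suitable $K$. Then $D'_{\ell-1}\cdots D'_k=(I+\Os(\eta))J_{\ell,k}$ for all $k$.
\end{lemma}

\begin{proof}
The product equals $(I+\tilde E_{\ell-1})\cdots(I+\tilde E_k)J_{\ell,k}$, where $\tilde E_i=J_{\ell,i}E_iJ_{\ell,i}^{-1}$. By~\eqref{eq:expand}, $\|\tilde E_i\|\le K^{\ell-i}\|E_i\|$. These bounds form a geometric series with sum $\Os(\eta)$.
\end{proof}

\begin{lemma}[Charts]\label{lem:chart}
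Let $x$ be real and regular below $\ell$. On a complex ball $|w|\le r_0=R/K$ there is a holomorphic map $w\mapsto x[w]$, real for real $w$, with $x[0]=x$ and $\theta_\ell(x[w])=\theta_\ell(x)+w$. Its values are regular below $\ell$, and for $0\le k\le\ell$,
\[
|\theta_k(x[w])-\theta_k(x)|\le(K/R)^{\ell-k}|w|,\qquad J_{\ell,k}(x[w])=(I+\Os(|w|/R))\,J_{\ell,k}(x).
\]
If $v$ is real and $|J_{\ell,0}(x)v|\le r_0/2$, then $x+v=x[w]$ for a real $w$ with $|w|\le2|J_{\ell,0}(x)v|$.
\end{lemma}

\begin{proof}
If $\theta$ is real and $|\sin\theta|\ge\sigma$, the cosine has a holomorphic inverse with derivative at most $2/\sigma$ on the disc of radius $\sigma^2/20$ about $\cos\theta$. Invert the layers in turn, starting from $\theta_\ell(x)+w$. Each step contracts the displacement by $K/R$, which gives the map and the first bound. Lemma~\ref{lem:product} gives the second. For a suitable $r_0$, the map $w\mapsto J_{\ell,0}(x)(x[w]-x)$ therefore has derivative within $1/2$ of $I$. The last assertion follows from the contraction mapping theorem.
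\end{proof}

Hats denote quantities computed from estimated parameters. Write $A_k=(\hat W_k-W_k,\hat b_k-b_k)$ for the error in layer $k$. The linearized phase errors are
\begin{equation}\label{eq:lin}
e_0=0,\qquad e_{k+1}=D_ke_k+A_{k+1}\tilde z_k,\qquad\text{so that}\qquad e_\ell=\sum_{k=1}^\ell J_{\ell,k}A_k\tilde z_{k-1}.
\end{equation}

\begin{lemma}[Perturbations]\label{lem:pert}
Let $x\in\mathbb C^d$ be regular below $\ell$, and suppose that $\|J_{\ell,k}(x)\|\,\|A_k\|_F\le\alpha\le1$ for $1\le k\le\ell$. Then $\delta_k=\hat\theta_k-\theta_k$ satisfies, for $0\le k\le\ell$,
\[
|\delta_k|\le\Os(\alpha)(K/R)^{\ell-k},\qquad \delta_\ell=e_\ell+\Os(\alpha^2/R),\qquad \hat J_{\ell,k}=(I+\Os(\alpha/R))J_{\ell,k}.
\]
The same holds with the two networks exchanged, provided that all $\|A_k\|_F\le1$.
\end{lemma}

\begin{proof}
Let $\rho=K/R$ be the bound in~\eqref{eq:expand}. Then $\|A_k\|_F\le\alpha\rho^{\ell-k}$. While $|\delta_k|\le1$, Taylor's theorem gives $\delta_{k+1}=D_k\delta_k+A_{k+1}\tilde z_k+r_k$, with $|r_k|\le KR|\delta_k|^2+K\|A_{k+1}\|_F|\delta_k|$. Thus
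\begin{equation}\label{eq:duhamel}
J_{\ell,k}\delta_k=\sum_{i=1}^kJ_{\ell,i}(A_i\tilde z_{i-1}+r_{i-1}).
\end{equation}
Let $K_1=1+L\max_{i<\ell}|\tilde z_i|=\Os(1)$. We show by induction that $|J_{\ell,k}\delta_k|\le K_1\alpha$. If this holds for all $i<k$, then $|\delta_i|\le K_1\alpha\rho^{\ell-i}$ for those $i$, and so
\[
\|J_{\ell,i+1}\|\,|r_i|\le\Os(\alpha^2/R)\,(KR\rho^2)^{\ell-1-i}.
\]
Since $KR\rho^2\le1/2$, the remainders in~\eqref{eq:duhamel} sum to $\Os(\alpha^2/R)\le\alpha$. This closes the induction and proves the first two claims. Next, $\hat D_k=D_k(I+E_k)$ with $E_k=\Os(\|A_{k+1}\|_F/R+|\delta_k|)$, so Lemma~\ref{lem:product} gives the third. Of the weights we used only bounds on their singular values, and the estimated weights also satisfy these up to a factor $2$.
\end{proof}

\subsection{Equidistribution}

A \emph{branch} below $\ell$ is a set of real inputs on which each $\theta_{k,j}$, $1\le k<\ell$, stays in a prescribed interval between consecutive multiples of $\pi$. The map $\theta_\ell$ is injective on a branch, and real points of a chart stay in one branch. By~\eqref{eq:smooth}, the $L^1$ norms of $\nabla p$ and $\nabla^2p$ are $\Os(1)$.

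\begin{lemma}[Resampling]\label{lem:resample}
Let $x\sim p$ and let $w$ be uniform in $[-\pi,\pi]^d$. Form $x[w]$ in the chart of layer $\ell$, declaring failure if $x$ is not $2s$-regular below $\ell$. The result has a law within total variation $O(N^{-20})$ of $p$.
\end{lemma}

\begin{proof}
Fix $w$ and $t\in[0,1]$, and let $\mathcal R$ be the regular set. The map $x\mapsto x[tw]$ is injective on $\mathcal R$, because two points with the same image have the same branch and the same $\theta_\ell$. Its Jacobian determinant is $1+\Os(1/R)$, and its derivative in $t$ is $\Os(1/R)$. Hence
\[
\int_{\mathcal R}|p(x[w])-p(x)|\,dx\le\Os(1/R)\int_0^1\!\!\int_{\mathcal R}|\nabla p(x[tw])|\,dx\,dt=\Os(1/R).
\]
The law of $x[w]$ is therefore within $\Os(1/R)$ of the restriction of $p$ to the image of $\mathcal R$. Now use (T2).
\end{proof}

After resampling, $\theta_\ell$ is uniform modulo $2\pi$ and independent of $x$, while earlier phases have barely moved. Lemmas~\ref{lem:chart} and~\ref{lem:resample} also hold for a tail with uniform input: stop the inversion at the input layer of the tail.

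We also need equidistribution with an error far below $1/R$. Call a $C^2$ function $\psi=\Os(1)$ \emph{slow at layer $\ell$} if its support consists of points regular below $\ell$, and at each such point the first and second derivatives of $\psi(x[w])$ at $w=0$ are $\Os(1/R)$ and $\Os(1/R^2)$. Cauchy's estimates give these derivative bounds for any quantity that is holomorphic and $\Os(1)$ on the whole chart. The bounds are preserved by products, and by composition with functions whose first two derivatives are $\Os(1)$.

\begin{lemma}[Averaging]\label{lem:avg}
Let $\psi$ be slow at layer $\ell$. The image of the measure $\psi p\,dx$ under $\theta_\ell$ has a density $\varrho$ with $\|\partial_j\varrho\|_{L^1}=\Os(1/R)$ and $\|\partial_j^2\varrho\|_{L^1}=\Os(1/R^2)$. For every bounded measurable $G$ on the torus,
\[
\E[\psi(x)G(\theta_\ell(x))]=\E[\psi]\,\av{G}+\Os(\|G\|_\infty/R^2).
\]
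\end{lemma}

\begin{proof}
Each branch contributes $\psi p/|\det J_{\ell,0}|$ to $\varrho$, and this vanishes near the boundary of the branch. On a chart, $x[w]$ and $\det J_{\ell,0}(x)/\det J_{\ell,0}(x[w])$ are holomorphic and $\Os(1)$, for a suitable $r_0$. The $k$th derivative of the contribution, for $k=1,2$, is therefore at most
\[
\Os(R^{-k})\,(p+|\nabla p|+\|\nabla^2p\|)/|\det J_{\ell,0}|.
\]
Integrate, change variables back to $x$, and sum over the branches to obtain the two norm bounds. By averaging one coordinate at a time, write $G-\av G=\sum_jG_j$, where $G_j$ has mean zero in coordinate $j$ and $|G_j|\le2\|G\|_\infty$. Then $G_j=\partial_j^2U_j$ for a periodic $U_j$ of size $O(\|G\|_\infty)$. Two integrations by parts finish the proof.
\end{proof}

\section{Classical hardness}\label{app:hard}

Here $p$ is the standard Gaussian, which is $d$-smooth, and~\eqref{eq:range} holds with $B=d$ and $\epsilon=1$. By Lemma~\ref{lem:resample} for the tail $f_1$, with probability $1-o(1)$ the parameters other than $(W_1,b_1)$ satisfy
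\begin{equation}\label{eq:var}
|f_1|\le2d,\qquad \operatorname{Var}_\vartheta f_1(\vartheta)=|a|^2/2+o(1)\ge0.4\,d .
\end{equation}
We may clip all hypotheses to $[-2d,2d]$.

\begin{theorem}[SQ hardness]\label{thm:sq}
Consider an algorithm that makes $Q\ge1$ queries $\phi:\RR^d\times\RR\to[-1,1]$ and receives $\E\,\phi(x,f(x))$ with tolerance $\tau$. If $Q/\tau^2\le R^{d/2}$, there is a valid oracle for which its error exceeds $d/4$ with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Fix the coins of the algorithm and a tail satisfying~\eqref{eq:var}. For fixed $x,x'$, the vector $\theta_1(x)$ is uniform on the torus and independent of $\theta_1(x')-\theta_1(x)\sim\mathcal N(0,R^2|x-x'|^2I)$. By its Fourier series, a Gaussian of variance $v$ reduced modulo $2\pi$ is within total variation $2e^{-v/2}$ of uniform. As a function of $(W_1,b_1)$, the number $\E_x\phi(x,f(x))$ thus has mean $\bar\phi=\E_{x,\vartheta}\phi(x,f_1(\vartheta))$ and variance at most
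\[
4d\;\E\,e^{-R^2|x-x'|^2/2}=4d\,(1+2R^2)^{-d/2}.
\]
Consider the run in which each query $\phi$ is answered by $\bar\phi$. It does not depend on $(W_1,b_1)$, and by Chebyshev's inequality all its answers are valid with probability $1-o(1)$. Let $h$ be its output. Applying the variance bound to $\phi(x,y)=(h(x)-y)^2/(16d^2)$ on $|y|\le2d$ shows that, with probability $1-o(1)$,
\[
\E(h-f)^2\ge\E_{x,\vartheta}(h(x)-f_1(\vartheta))^2-0.1\,d\ge0.3\,d.\qedhere
\]
\end{proof}

In decision LWE with short secrets~\cite{Regev,ACPS}, one must distinguish samples $(u,\mathbf s\T u+e\bmod q)$, with $u$ uniform in $\ZZ_q^d$, from uniform samples. We allow $e$ and the entries of $\mathbf s$ to follow any efficiently samplable distribution on the integers in $[-d^2,d^2]$. Up to a negligible tail, this includes the standard choice of a discrete Gaussian with parameter $d$.

\begin{theorem}[Cryptographic hardness]\label{thm:lwe}
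Let $R=\poly(d)$, $q\ge R^{2L+6}$ and $\log q=\poly(d)$. Suppose that a polynomial-time learner, given classical examples, outputs an efficiently evaluable hypothesis of error at most $1$ with probability at least $1/2$, for every choice of admissible labelings. Then decision LWE with these parameters can be solved in polynomial time with advantage $\Omega(1/d)$. The distinguisher is quantum if the learner is.
\end{theorem}

\begin{proof}
By a hybrid argument, it suffices to distinguish samples $(u,c=Su+e)$ from uniform with constant advantage, where the $d$ rows of $S$ are independent secrets. Draw a random network, and call its first weight matrix $W'$. Implicitly set $W_1=W'+2\pi d\,S$. The shift has Frobenius norm at most $2\pi d^4$, so the law of the resulting network is within total variation $o(1)$ of the correct one.

Given $(u,c)$, draw $v$ uniformly from $[0,1)^d$. Then draw $x$ from the standard Gaussian conditioned on $d\cdot x\equiv(u+v)/q\pmod 1$. This takes one discrete Gaussian sample per coordinate. For Gaussian $x$, the vector $d\cdot x\bmod1$ is $e^{-\Omega(d^2)}$-close to uniform, so our $x$ is equally close to Gaussian. Round $x$ to the grid, and label it with $f_1(W'x+b_1+2\pi c/q)$ rounded to $\mathcal Y$.

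For LWE samples, the argument of $f_1$ differs from $W_1x+b_1$ by $2\pi(e-Sv)/q$ modulo $2\pi$. Since $f_1$ is $R^{2L}$-Lipschitz, the label is within $3R^{-5}$ of the true value. Grid points repeat with negligible probability. The learner's view is therefore that of an admissible labeling drawn independently at each grid point. For uniform samples, the label is independent of $x$, and~\eqref{eq:var} shows that every hypothesis has error at least $d/3$. Testing the hypothesis on $\poly(d)$ fresh samples distinguishes the two cases.
\end{proof}

\section{Quantum algorithm}

\subsection{Measuring in learned coordinates}

Fix a layer $\ell$, and write $F=F_\ell$ and $g=g_\ell$. Let $U$ be a matrix with $\|U\|,\|U^{-1}\|=\Os(1)$. Let $\nu$ be a multi-index with $|\nu|\in\{2,4\}$, and let $\mathrm{He}_\nu$ be the corresponding monic Hermite polynomial. With $u$ standard Gaussian, the operator
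\[
(\mathsf O_tG)(\vartheta)=\ii^{|\nu|}\,\E_u[\mathrm{He}_\nu(u)\,G(\vartheta+tUu)]
\]
multiplies the Fourier coefficient at $\xi\in\ZZ^d$ by $(t\zeta)^\nu e^{-t^2|\zeta|^2/2}$, where $\zeta=U\T\xi$. It has norm $O(1)$ on $L^2$ and on $L^\infty$. Put $t_1=R^{-3/4}$, and define
\begin{align}
m_\nu(\zeta)&=c_{|\nu|}\int_0^{t_1}(t\zeta)^\nu e^{-t^2|\zeta|^2/2}\,\frac{dt}{t^{1+2\lambda}}=\frac{\zeta^\nu}{|\zeta|^{|\nu|-2\lambda}}\,\Pi_{|\nu|}(t_1|\zeta|),\label{eq:mult}\\
H^U_\nu&=c_{|\nu|}\int_0^{t_1}\operatorname{Re}\big(\overline F\cdot\mathsf O_tF\big)\,\frac{dt}{t^{1+2\lambda}}.\label{eq:H}
\end{align}
Here $\Pi_k(v)=c_k\int_0^vt^{k-1-2\lambda}e^{-t^2/2}dt$, and $c_k=\Theta(1)$ is chosen so that $\Pi_k(\infty)=1$. We also denote $\nu$ by its list of indices, as in $H^U_{jj}$ or $H^U_{jjkk}$.

Let $t_0=R^{-10L}$. Since $\mathrm{He}_\nu$ has mean zero and $F$ is $R^{2L}$-Lipschitz, the range $t<t_0$ contributes $\Os(R^{-7})$ to~\eqref{eq:H}. The range $[t_0,t_1]$ has measure at most $N$. Hence $\|H^U_\nu\|_\infty=\Os(1)$. The weights $\mu(\xi)=|\av{Fe^{-\ii\xi\cdot\vartheta}}|^2$ form a probability distribution, and
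\begin{equation}\label{eq:parseval}
\av{H^U_\nu}=\sum_\xi\mu(\xi)\,m_\nu(U\T\xi).
\end{equation}
Evenness of $F$ gives two \emph{exact} symmetries. The distribution $\mu$ is invariant under changing the sign of any coordinate. If $U$ is diagonal, then $H^U_{jj}$ is even in every coordinate.

\begin{prop}[Spectral queries]\label{prop:query}
Let $\psi=\Os(1)$ be supported on points regular below $\ell$, and let $M(x)$ be a matrix-valued function. Suppose that both are efficiently computable, and $2^{\poly(d,L,\log R)}$-Lipschitz near the points considered below. Suppose also that, for some $\eta\le1/R$,
\begin{equation}\label{eq:frame}
J_{\ell,0}(x')M(x')=U+\Os(\eta)\qquad\text{for all }x'=x[w]\text{ with }x\in\operatorname{supp}\psi,\ w\in\RR^d,\ |w|\le1.
\end{equation}
Then $\poly(R)$ efficient QSQs of tolerance $R^{-9}$ estimate $\E[\psi(x)H_\nu^U(\theta_\ell(x))]$ within $\Os(\eta+R^{-7/4})$. The learner need not know $U$ or $p$.
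\end{prop}

\begin{proof}
We may assume that $\psi$ is real. Put $\eta'=\eta+R^{-7/4}$. It suffices to estimate
\[
I_t=\operatorname{Re}\E\big[\psi(x)\,(\overline F\cdot\mathsf O_tF)(\theta_\ell(x))\big]
\]
within $\Os(\eta')$ for each $t\in[t_0,t_1]$. Indeed, differentiating the Gaussian density shows that $I_t$ is $\Os(1)$-Lipschitz in $\log t$, so a Riemann sum with $R^3$ nodes then evaluates~\eqref{eq:H}.

\emph{An almost symmetric Markov kernel.} Replace $M(x)$ by $I$ wherever it is undefined or has a singular value outside $[R^{-2L},1]$. This does not affect the points in~\eqref{eq:frame}. Let $Q(x,\cdot)$ be the density of $x'=x+tM(x)u$. Suppose that $x\in\operatorname{supp}\psi$ and $|u|\le N$. By Lemma~\ref{lem:chart}, $x'=x[w]$ with $w=\Os(t)$, so
\[
|x'-x|=\Os(t/R),\qquad J_{\ell,0}(x')=(I+\Os(t/R))J_{\ell,0}(x).
\]
With~\eqref{eq:frame}, this gives $M(x')^{-1}M(x)=I+\Os(\eta')$. Comparing the two Gaussian densities yields
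\begin{equation}\label{eq:sym}
Q(x',x)=(1+\Os(\eta'))\,Q(x,x').
\end{equation}
This argument is valid for every $0<t\le t_1$.

\emph{The observable.} Put $\Gamma(x,x')=\ii^{|\nu|}\psi(x)\mathrm{He}_\nu(u)\,\omega(4|u|^2/N^2)$, where $u=(tM(x))^{-1}(x'-x)$. Let $\mathcal V$ be the isometry $|x\rangle\mapsto|x\rangle\int\sqrt{Q(x,x')}\,|x'\rangle\,dx'$. Regarding $\Gamma$ as a multiplication operator, set
\[
\mathcal K=\mathcal V^\dagger\,\Gamma\,\mathrm{SWAP}\,\mathcal V .
\]
This operator has norm $\Os(1)$ and kernel $\Gamma(x,x')\sqrt{Q(x,x')Q(x',x)}$. Let $|Y\rangle=|\mathcal Y|^{-1/2}\sum_{y\in\mathcal Y}e^{-\ii Ry}|y\rangle$. We query $\frac12(\mathcal K+\mathcal K^\dagger)\otimes|Y\rangle\langle Y|$, rescaled to have norm at most $1$. Its expectation before rescaling is $|\mathcal Y|^{-1}\operatorname{Re}\langle\Psi,\mathcal K\Psi\rangle$, where $\Psi=\varphi e^{\ii Ry}$. We have $|\mathcal Y|=\Os(R^5)$, and admissibility gives $\|\Psi-\varphi e^{\ii Rf}\|_{L^2}=O(R^{-3})$. The query therefore determines
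\begin{equation}\label{eq:kernel}
\operatorname{Re}\iint\Gamma(x,x')\sqrt{Q(x,x')Q(x',x)}\;\varphi(x)\varphi(x')\,\overline{F(\theta_\ell(x))}\,F(\theta_\ell(x'))\,dx\,dx'
\end{equation}
within $\Os(R^{-3})$.

We have written integrals for sums over the grid. By the Poincar\'e inequality on each cell, the grid amplitudes, viewed as a step function, are within $\Os(2^{-n})$ of $\varphi$ in $L^2$. All other factors in~\eqref{eq:kernel} have size and Lipschitz constant $2^{\poly(d,L,\log R)}$ on the bounded support of $\Gamma$. Our choice of $n$ therefore makes the discretization error smaller than $R^{-10}$. The isometry is efficient by (F3), after padding the input register, and $\Gamma$ is applied by a controlled rotation. A Hadamard test then measures the observable on one copy of $|f\rangle$.

\emph{Removing the unknown density.} By~\eqref{eq:sym}, replacing the square root in~\eqref{eq:kernel} by $Q(x,x')$ costs $\Os(\eta')$. Next,
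\[
|\varphi(x')-\varphi(x)|\le\Os(t/R)\int_0^1|\nabla\varphi(x+\tau tM(x)u)|\,d\tau .
\]
Give $x$ Lebesgue measure on $\operatorname{supp}\psi$, and restrict the Gaussian $u$ to $|u|\le N$. By~\eqref{eq:sym} at scale $\tau t$, the point $x+\tau tM(x)u$ then has density at most $2$. The Cauchy--Schwarz inequality shows that replacing $\varphi(x')$ by $\varphi(x)$ costs $\Os(t/R)\|\nabla\varphi\|_{L^2}=\Os(\eta')$.

\emph{Changing variables.} For fixed $x$, define $u'$ by $\theta_\ell(x+tM(x)u)=\theta_\ell(x)+tUu'$. The map $u\mapsto u'$ fixes $0$ and has derivative $U^{-1}J_{\ell,0}(x')M(x)=I+\Os(\eta')$ on $|u|\le N$. It is thus injective and moves points by $\Os(\eta')$. It changes volume and Gaussian density by factors $1+\Os(\eta')$. The region $|u|\ge N/3$ is negligible. Substituting $u'$ for $u$ turns~\eqref{eq:kernel} into $I_t+\Os(\eta')$. This last step uses only $|F|=1$, and no derivative of $F$.
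\end{proof}

\subsection{The spectrum of a tail}

The estimates in this subsection are coarse. They are used for gaps and lower bounds, and do not limit the precision of the algorithm.

\begin{lemma}[Local frequency]\label{lem:wave}
We have $\|H^U_\nu-m_\nu(U\T g)\|_{L^2}\le N^{-7}$, with respect to the uniform probability measure on the torus.
\end{lemma}

\begin{proof}
Let $\vartheta$ be good and $|v|\le R^{1/4}/|g(\vartheta)|$. Then $J_{L,\ell}v=\Os(R^{-3/4})$. Lemma~\ref{lem:chart} and the formula for $g$ give
\begin{equation}\label{eq:wave}
g(\vartheta+v)=g(\vartheta)+\Os(R^{-3/4})|g(\vartheta)|,\qquad F(\vartheta+v)=F(\vartheta)e^{\ii g(\vartheta)\cdot v}+\Os(R^{-1/2}).
\end{equation}
For integers $0\le k\le2L\log R+1$, put $F^{(k)}=F\cdot\max(0,1-|\log|g|-k|)$ and $\tau_k=R^{1/5}e^{-k}$. There are at most $N$ such functions, and they sum to $F$ at good points. Write $\sigma_t=(tU\T g)^\nu e^{-t^2|U\T g|^2/2}$. We claim that
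\begin{equation}\label{eq:piece}
\|\mathsf O_tF^{(k)}-\sigma_tF^{(k)}\|_{L^2}=O(N^{-10})\qquad\text{for all }t>0.
\end{equation}

First let $t\le\tau_k$, and ignore the negligible event $|u|>N$. There are three kinds of points.
\begin{itemize}
\item At good points with $|\log|g|-k|\le2$, the difference is $\Os(R^{-1/2})$ by~\eqref{eq:wave}.
\item At a point with $|\log|g|-k|>2$, the function $F^{(k)}$ vanishes. By~\eqref{eq:wave}, it also vanishes at all good points within distance $Nt\|U\|$. So only its restriction to bad points contributes, and this restriction has $L^2$ norm at most $N^{-10}$.
\item The remaining points are bad, and the difference there is $O(1)$.
\end{itemize}
This proves~\eqref{eq:piece} for $t\le\tau_k$.

The same argument applies to the operator $\mathsf O^0_t$ with $\nu=0$. At $t=\tau_k/2$, the Gaussian factor in $\sigma_t$ is negligible on the support of $F^{(k)}$, so $\|\mathsf O^0_{\tau_k/2}F^{(k)}\|_{L^2}=O(N^{-10})$. For $t>\tau_k$, the multiplier of $\mathsf O_t$ is at most a constant times that of $\mathsf O^0_{\tau_k/2}$, and $\sigma_tF^{(k)}$ is negligible. Hence~\eqref{eq:piece} holds for these $t$ too.

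Sum over $k$ and integrate over $[t_0,t_1]$. This costs a factor $O(N^2)$. The range $t<t_0$ is negligible on both sides.
\end{proof}

Let $S_\ell=I$ for $\ell<L$, and $S_L=\diag(|a_1|,\dots,|a_d|)$.

\begin{lemma}[Moments]\label{lem:moments}
Let $U=cS_\ell^{-1}\Omega^{-1/2}$, where $c,1/c=\Os(1)$ and $\Omega$ is diagonal with entries in $[1,2]$. Then
\[
\av{H^U_{jj}}=\frac{1+o(1)}{\Omega_{jj}\tr\Omega^{-1}}.
\]
If $\Omega=I+o(1)$, then for $j\ne k$,
\[
d^2\av{H^U_{jjkk}}=1+o(1),\qquad d^2\av{H^U_{jjjj}}=3\pm\tfrac32+o(1),\qquad d\,\av{H^U_{jj}\cos2\vartheta_j}=-\tfrac12+o(1).
\]
The sign is $+$ if $\ell<L$ and $-$ if $\ell=L$.
\end{lemma}

\begin{proof}
At good points, $R^{0.9}\le|Ug|\le R^{3L}$. By~\eqref{eq:mult} and Lemma~\ref{lem:wave}, we may therefore replace $H^U_\nu$ by $(Ug)^\nu/|Ug|^{|\nu|}$, at a cost $O(1/N)=o(d^{-2})$.

For $\ell<L$, the chain rule gives $g(\vartheta)=-R\sin\vartheta\circ V_{\ell+1}\T g_{\ell+1}(\theta_{\ell+1})$. Resampling at layer $\ell+1$ makes $\theta_{\ell+1}$ uniform and independent of the original $\vartheta$, and moves $\vartheta$ by $\Os(1/R)$. So we may replace the direction of $Ug$ by that of $\Omega^{-1/2}y$, where $y=\sqrt2\sin\vartheta\circ u$, and $u$ is as in (T3) and independent of $\vartheta$. For $\ell=L$, the same holds exactly with $u_j=\operatorname{sign}a_j$.

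By Hoeffding's inequality and (T3), $|y|^2=(1+o(1))d$ except with probability $e^{-d^{\Omega(1)}}$. On this event the small movement of $\vartheta$ is harmless, and the exceptional event is negligible. Moreover,
\[
\E y_j^2=1+o(1),\quad \E y_j^2y_k^2=1+o(1),\quad \E y_j^4=\tfrac32\E u_j^4,\quad \E[y_j^2\cos2\vartheta_j]=-\tfrac12+o(1).
\]
This proves the last three claims. It also shows that $y\T\Omega^{-1}y$ has mean $(1+o(1))\tr\Omega^{-1}$ and variance $o(d^2)$. Since $y\T\Omega^{-1}y\ge|y|^2/2$, the first claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{Certificates}

The following definition is the invariant of the algorithm. It asks that each layer be known precisely enough to withstand its amplification on most inputs.

\begin{definition}
An \emph{$(\ell,\alpha,\beta)$-certificate} consists of estimates of the first $\ell$ layers and numbers $\Lambda_1,\dots,\Lambda_\ell\ge1$ such that, after a relabeling of the target,
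\[
\|A_k\|_F\le\alpha/\Lambda_k\quad(1\le k\le\ell),\qquad \Pr_{x\sim p}\big(\|J_{\ell,k}(x)\|_F\le\Lambda_k\text{ for all }1\le k\le\ell\big)\ge1-\beta .
\]
\end{definition}

We always have $\alpha\le R^{-1/5}$ and $\beta\le1/10$. We may assume that $\Lambda_k\le R^{2L}$, since this bounds $\|J_{\ell,k}\|_F$ everywhere. From a certificate, the learner can compute the cutoff
\[
\chi(x)=\omega(s^2|x|^2)\prod_{1\le k<\ell}\prod_j\omega\Big(\frac{s^2}{\sin^2\hat\theta_{k,j}}\Big)\prod_{k=1}^\ell\omega\Big(\frac{\|\hat J_{\ell,k}\|_F^2}{4\Lambda_k^2}\Big).
\]
Let $\chi^+$ be the same function with the sine factors for $k=\ell$ included.

\begin{lemma}\label{lem:cutoff}
Suppose that $\|A_k\|_F\le\alpha/\Lambda_k$ and $\Lambda_k\ge1/4$ for all $k\le\ell$.
\begin{enumerate}
\item If $x$ is $2s$-regular and all $\|J_{\ell,k}(x)\|_F\le\Lambda_k$, then $\chi(x)=\chi^+(x)=1$.
\item If $x\in\operatorname{supp}\chi$, then $x$ is regular below $\ell$ and all $\|J_{\ell,k}(x)\|_F\le5\Lambda_k$. The conclusions of Lemma~\ref{lem:pert} hold on the whole complex chart at $x$.
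\item The function $\chi$ is slow at layer $\ell$. If $\ell<L$, then $\chi^+$ is slow at layer $\ell+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:pert}. On $\operatorname{supp}\chi$ the estimated network is regular and $\|\hat J_{\ell,k}\|_F\le4\Lambda_k$. The same lemma, with the networks exchanged, gives the first sentence of part 2. By Lemma~\ref{lem:chart}, $\|J_{\ell,k}\|_F\le10\Lambda_k$ on the chart, which gives the second sentence. Thus $x\T x$, $\sin\hat\theta_{k,j}$ for $k<\ell$, and $\tr(\hat J_{\ell,k}\hat J_{\ell,k}\T)/\Lambda_k^2$ are holomorphic and $\Os(1)$ on the chart, so $\chi$ is slow. A chart of layer $\ell+1$ lies inside the chart of layer $\ell$ and moves $\theta_\ell$ by at most $1$. The same reasoning therefore applies to $\chi^+$.
\end{proof}

\subsection{Learning a new layer}

\begin{prop}\label{prop:init}
From an $(\ell-1,R^{-3/2},\beta)$-certificate one can compute an $(\ell,R^{-1/5},\beta)$-certificate in time $\poly(R)$, with failure probability at most $1/N$. For $\ell=1$ no certificate is needed, and $\beta=0$.
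\end{prop}

\begin{proof}
Write $V=V_\ell$. Let $\psi$ be the cutoff $\chi^+$ of the given certificate, or $\omega(s^2|x|^2)$ if $\ell=1$. It is slow at layer $\ell$, and $\E\psi\ge0.8$. Let $M_0=(R\,\partial\hat z_{\ell-1}/\partial x)^{-1}$. By Lemmas~\ref{lem:pert} and~\ref{lem:cutoff}, on the charts at $\operatorname{supp}\psi$,
\[
\hat z_{\ell-1}=z_{\ell-1}+\Os(R^{-3/2}),\qquad J_{\ell,0}M_0=V+\Os(R^{-3/2}).
\]
Let $T$ be any known matrix with $\|T\|,\|T^{-1}\|=\Os(1)$. Proposition~\ref{prop:query} applies with $M=M_0T$ and any $U=VT+\Os(R^{-3/2})$. By Lemma~\ref{lem:avg}, dividing its result by an estimate of $\E\psi$ gives the sum~\eqref{eq:parseval} within $\Os(R^{-3/2})$.

\emph{Step 1: whitening.} Let $\rho(v)=v^{\lambda-1}\Pi_2(t_1\sqrt v)$. By~\eqref{eq:mult}, $\rho(v)$ is decreasing and $v^{1-\lambda}\rho(v)$ is increasing. For positive definite $\Sigma$ of determinant $1$, put
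\[
\Phi(\Sigma)=\sum_\xi\mu(\xi)\,\rho(\xi\T V\Sigma^{-1}V\T\xi)\;V\T\xi\xi\T V,
\]
and let $\tilde\Phi(\Sigma)$ be its multiple of determinant $1$. Taking $T=\Sigma^{-1/2}$ and $|\nu|=2$, we can measure $\Sigma^{-1/2}\Phi(\Sigma)\Sigma^{-1/2}$.

Suppose that $\Sigma=V\T U^{-2}V$, with $U$ as in Lemma~\ref{lem:moments}. Sign symmetry of $\mu$ and that lemma give
\begin{equation}\label{eq:invariant}
\Phi(\Sigma)=V\T\diag\big(U_{jj}^{-2}\av{H^U_{jj}}\big)V\ \propto\ V\T S_\ell^2\diag(1+o(1))\,V .
\end{equation}
In particular, the support of $\mu$ spans $\RR^d$, so $\Phi$ always takes positive definite values.

Give the matrices of determinant $1$ the complete metric $\log(c_1c_2)$, where $c_1,c_2$ are least with $\Sigma\preceq c_1\Sigma'$ and $\Sigma'\preceq c_2\Sigma$. The determinant condition gives $c_1,c_2\ge1$. The two monotonicity properties of $\rho$ then imply
\[
c_2^{-(1-\lambda)}\Phi(\Sigma')\preceq\Phi(\Sigma)\preceq c_1^{1-\lambda}\Phi(\Sigma').
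\]
So $\tilde\Phi$ contracts by $1-\lambda$. By~\eqref{eq:invariant}, it preserves the closed set of matrices $V\T U^{-2}V$ considered there. Its unique fixed point is therefore
\[
\Sigma_*=V\T U_*^{-2}V,
\]
where $U_*$ is \emph{exactly} diagonal and has the form of Lemma~\ref{lem:moments} with $\Omega=I+o(1)$.

Start from $I$, which is at distance $r=O(\log N)$ from $\Sigma_*$. Within distance $r+1$ of $\Sigma_*$, the matrices $\Sigma$ and $\Phi(\Sigma)$ and their inverses are $\Os(1)$. Each measured iteration thus has error $\Os(R^{-3/2})$ in the metric, and the iterates stay in this ball. After $N^3$ iterations, we obtain $\hat\Sigma=\Sigma_*+\Os(R^{-3/2})$.

\emph{Step 2: directions.} The matrix $O=\Sigma_*^{-1/2}V\T U_*^{-1}$ is orthogonal. If $o_j$ are its columns, then row $j$ of $V$ is a positive multiple of $\Sigma_*^{1/2}o_j$. Put $\zeta=\Sigma_*^{-1/2}V\T\xi=OU_*\xi$. On symmetric matrices, define the self-adjoint operator
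\[
\mathcal C(X)=d^2\sum_\xi\mu(\xi)\,\frac{\Pi_4(t_1|\zeta|)}{|\zeta|^{4-2\lambda}}\,(\zeta\T X\zeta)\,\zeta\zeta\T-2X .
\]
Using $T=\hat\Sigma^{-1/2}$ and $|\nu|=4$, we measure it within $\Os(R^{-3/2})$.

Work in the basis $o_j$, and let $m_{jk}=d^2\av{H^{U_*}_{jjkk}}$. By sign symmetry,
\[
\mathcal C(X)_{jk}=2(m_{jk}-1)X_{jk}\quad(j\ne k),\qquad \mathcal C(X)_{jj}=\sum_km_{jk}X_{kk}-2X_{jj}.
\]
By Lemma~\ref{lem:moments}, $\|\mathcal C\|=O(d)$, and $\mathcal C$ has norm $o(1)$ on matrices with zero diagonal. The unit matrices $X^{jk}=(o_jo_j\T-o_ko_k\T)/\sqrt2$ satisfy
\[
\langle X^{jk},\mathcal C X^{jk}\rangle=\tfrac12(m_{jj}+m_{kk})-m_{jk}-2=\pm\tfrac32+o(1).
\]
Let $h(v)=\min(1,\max(0,2|v|-1))$. Every matrix in the range of $h(\mathcal C)$ is exactly diagonal in this basis. The spectral theorem gives $1.4\le1+\|\mathcal C\|\,\|h(\mathcal C)X^{jk}\|_F^2$, so $\|h(\mathcal C)X^{jk}\|_F\ge1/d$.

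Apply $h(\mathcal C)$ to a standard Gaussian element of the space of symmetric matrices. The difference of any two diagonal entries of the result is Gaussian with standard deviation at least $1/d$. Except with probability $1/N$, all eigenvalue gaps are thus at least $N^{-2}$. By (F2), the same computation with the measured operator finds the $o_j$ within $\Os(R^{-3/2})$, up to order and signs. Relabel the target to match. We now have $\hat O=O+\Os(R^{-3/2})$, and we know the direction of each row of $W_\ell$ to the same accuracy.

\emph{Step 3: lengths and biases.} Fix $j$. Let $w$ be row $j$ of $W_\ell$, let $b$ be its bias, let $v=w/|w|$, and let $\hat v$ be our estimate of $v$. Take $T=\hat\Sigma^{-1/2}\hat O$, so that $VT=U_*+\Os(R^{-3/2})$. Write $H=H^{U_*}_{jj}$. By evenness and Lemma~\ref{lem:moments},
\[
h_j:=\av{He^{-2\ii\vartheta_j}}=\av{H\cos2\vartheta_j}=-(1+o(1))/(2d).
\]
For $r$ on a grid of spacing $R^{-1/2}$ in $[0.9R\sqrt d,1.1R\sqrt d]$, apply Proposition~\ref{prop:query} with the weight $\psi e^{-2\ii r\hat v\cdot\hat z_{\ell-1}}$. Within $\Os(R^{-1/2})$, this measures
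\[
\mathcal S(r)=\E\big[\psi\,e^{-2\ii rv\cdot z_{\ell-1}}H(\theta_\ell)\big].
\]
Let $\hat r$ maximize the measured modulus. Write $\Delta=|w|-r$.

Let $\varrho$ be the density from Lemma~\ref{lem:avg}. Then $|\mathcal S(r)|=|\int\varrho(\theta)e^{-2\ii r\theta_j/|w|}H(\theta)\,d\theta|$. Translating $\theta_j$ by $2\pi$ preserves $H$ and changes $\varrho$ by $\Os(1/R)$ in $L^1$. Hence
\[
|1-e^{4\pi\ii\Delta/|w|}|\;|\mathcal S(r)|=\Os(1/R).
\]
Since $|\Delta|/|w|\le2/9$, this gives $\mathcal S(r)=\Os(1/|\Delta|)$.

When $\Delta=\Os(1)$, the function $\psi e^{2\ii\Delta v\cdot z_{\ell-1}}$ is slow. Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:peak}
\mathcal S(r)=h_je^{2\ii b}\,\E\big[\psi\,e^{2\ii\Delta v\cdot z_{\ell-1}}\big]+\Os(R^{-2}).
\end{equation}
At the grid point nearest $|w|$, the modulus is $|h_j|\E\psi+\Os(R^{-1/2})\ge1/(3d)$. The maximizer therefore has $\Delta=\Os(1)$.

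Under the probability measure $\psi p/\E\psi$, the variable $v\cdot z_{\ell-1}$ has a density whose derivative has $L^1$ norm $\Os(1)$, by Lemma~\ref{lem:avg}. So $2\Delta v\cdot z_{\ell-1}\bmod2\pi$ has density at most $1/(2\pi)+K/|\Delta|$. A density on the circle bounded by $A$ puts half its mass outside any arc of length $1/(2A)$. Its first Fourier coefficient thus has modulus at most $1-\Omega(A^{-2})$. It follows that the expectation in~\eqref{eq:peak} has modulus at most $(1-\Delta^2/K)\E\psi$. Comparison with the nearest grid point yields $|\hat r-|w||=\Os(R^{-1/4})$. By~\eqref{eq:peak}, half the argument of $-\mathcal S(\hat r)$ equals $b$ modulo $\pi$, to the same accuracy. We use its measured value as $\hat b$, and $\hat r\hat v$ as the row. A relabeling removes the ambiguity by $\pi$ without affecting earlier layers.

Finally, multiply the old $\Lambda_k$ by $\kappa R$ and put $\Lambda_\ell=\sqrt d$. We have $\|J_{\ell,k}\|_F\le\kappa R\|J_{\ell-1,k}\|_F$. Both $\kappa R\cdot R^{-3/2}$ and $\Os(R^{-1/4})$ are below $R^{-1/5}$, so this is the required certificate.
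\end{proof}

\subsection{Correcting the earlier layers}

We first show that errors in different layers rarely cancel. It is essential that the loss $K$ below is a fixed polynomial, and not one factor per layer.

\begin{lemma}[No cancellation]\label{lem:cancel}
Fix any matrices $A_1,\dots,A_\ell$, and define $e_\ell$ by~\eqref{eq:lin}. Except with probability $N^{-10}$ over $x\sim p$,
\[
|e_\ell(x)|\ge K^{-1}\max_{1\le k\le\ell}\|J_{\ell,k}(x)\|\,\|A_k\|_F .
\]
\end{lemma}

\begin{proof}
Let $\eta=N^{-41}$ and $K_0=N^{70}$. Write $A_{k,j}$ for row $j$ of $A_k$, and $A^W_k$ for the weight part of $A_k$. Let $\mathcal G_k$ be the event that $x$ is $2s$-regular and
\begin{equation}\label{eq:G}
|e_{i,j}|\ge K_0^{-1}\big(R|e_{i-1}|+|A_{i,j}|\big)\qquad\text{for all }1\le i\le k\text{ and all }j.
\end{equation}

\emph{Claim.} Let $1\le k<\ell$. Let $u\in\RR^d$ and $c\in\RR$ be measurable functions of $\theta_{k+1}\bmod2\pi$, and put
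\[
Z=|(W_{k+1}\T u)\circ e_k|+|(A_{k+1}^W)\T u| .
\]
Then $\Pr\big(\mathcal G_k\text{ and }|u\T e_{k+1}+c|<\eta Z\big)=O(N^{-20})$.

To prove this, draw $x\sim p$, resample it at layer $k$, and resample the result at layer $k+1$. Call the final point $x''$. By Lemma~\ref{lem:resample}, it suffices to bound the probability for $x''$. The two new phase vectors $\vartheta,\vartheta'$ are uniform, and $x,\vartheta,\vartheta'$ are independent. Modulo $2\pi$, we have $\theta_{k+1}(x'')=\vartheta'$ and $\theta_k(x'')=\vartheta+\Os(1/R)$. For $i<k$,
\[
\Delta_i:=|\theta_i(x'')-\theta_i(x)|\le N(K/R)^{k-i}.
\]

Suppose that $x''\in\mathcal G_k$. We show that $|e_{i,j}(x)-e_{i,j}(x'')|\le\varepsilon_i|e_{i,j}(x'')|$ for $i\le k$, where $\varepsilon_0=0$ and $\varepsilon_{i+1}=\kappa K_0(\varepsilon_i+\Delta_i)$. Indeed,~\eqref{eq:lin} bounds the difference at level $i+1$ by
\[
\kappa R(\varepsilon_i+\Delta_i)|e_i(x'')|+\Delta_i|A_{i+1,j}|,
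\]
and~\eqref{eq:G} completes the induction. Consequently $\varepsilon_k\le\sum_{i<k}(\kappa K_0)^{k-i}\Delta_i=\Os(1/R)$.

Evaluate $u$ and $c$ at $\vartheta'$, and let $Z'$ be the value of $Z$ computed with $e_k(x)$. We have shown that $Z(x'')=(1+\Os(1/R))Z'$. Also, $u\T e_{k+1}(x'')+c$ is within $\Os(1/R)Z'$ of
\[
c'+\sum_j\Big(-(W_{k+1}\T u)_j\,e_{k,j}(x)\sin\vartheta_j+\big((A^W_{k+1})\T u\big)_j\cos\vartheta_j\Big),
\]
where $c'$ depends only on $\vartheta'$. The event in the claim forces this expression to have modulus below $2\eta Z'$. Given $x$ and $\vartheta'$, some term is a sinusoid of amplitude at least $Z'/\sqrt{2d}$. Condition on the other coordinates of $\vartheta$. The probability is then $O((\eta\sqrt d)^{1/2})=O(N^{-20})$. This proves the claim.

\emph{The event $\mathcal G_\ell$ is likely.} Every one-dimensional marginal of $p$ has density at most $\|\nabla p\|_{L^1}\le2B$. So $|e_{1,j}|\ge\eta|A^W_{1,j}|$ except with probability $4B\eta$. At regular points, the bias entry of $A_{1,j}$ is at most $|e_{1,j}|+|A^W_{1,j}|/s$ in modulus. This gives $\mathcal G_1$.

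For $k\ge1$, apply the claim with $u$ the $j$th basis vector and $c=0$. By the entrywise lower bound in (T1), outside its exceptional event,
\[
|e_{k+1,j}|\ge\eta\big(R|e_k|/\kappa+|A^W_{k+1,j}|\big).
\]
The bias entry is at most $|e_{k+1,j}|+\kappa R|e_k|+\sqrt d\,|A^W_{k+1,j}|$ in modulus. This gives~\eqref{eq:G} at level $k+1$ with the same $K_0$. The failure probabilities add, so $\Pr(\mathcal G_\ell)\ge1-O(dLN^{-20})$.

\emph{Conclusion.} On $\mathcal G_\ell$, we have $|e_k|\ge\|A_k\|_F/K_0$ for $k\le\ell$, and $|e_{k+1,j}|\ge R|e_k|/K_0$ for $k<\ell$ and every $j$. This proves the lemma for $k=\ell$ and $k=\ell-1$. For $k\le\ell-2$, write $e_\ell=J_{\ell,k+2}e_{k+2}+r$. Both $J_{\ell,k+2}$ and $r$ are functions of $\theta_{k+2}\bmod2\pi$. Let $v$ be a top left singular vector of $J_{\ell,k+2}$. Apply the claim at level $k+1$, with $u=J_{\ell,k+2}\T v$ and $c=v\T r$. Except with probability $O(N^{-20})$,
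\[
|e_\ell|\ge\eta\,|W_{k+2}\T u|\min_j|e_{k+1,j}|\ge\frac{\eta R^2}{\kappa K_0^2}\,\|J_{\ell,k+2}\|\,\|A_k\|_F\ge\frac{\eta}{\kappa^3K_0^2}\,\|J_{\ell,k}\|\,\|A_k\|_F .
\]
A union bound over $k$ finishes the proof.
\end{proof}

\begin{prop}\label{prop:refine}
Let $\ell<L$. From an $(\ell,\alpha,\beta)$-certificate one can compute an $(\ell,\Os(\alpha^2+R^{-7/4}),\beta+N^{-3})$-certificate in time $\poly(R)$.
\end{prop}

\begin{proof}
\emph{Step 1: tightening the thresholds.} Let $\gamma=N^{-5}$. For any thresholds, a classical statistical query estimates $\E\chi$ within $\gamma/2$. As long as halving some $\Lambda_k$ lowers this estimate by less than $2\gamma$, halve it. The bounds $\|A_k\|_F\le\alpha/\Lambda_k$ remain true.

Initially $\E\chi\ge1-\beta-N^{-20}$, and each halving costs at most $3\gamma$. During the first $N$ halvings, $\E\chi$ therefore stays above $1/2$. On $\operatorname{supp}\chi$ we have $1\le\|\hat J_{\ell,k}\|_F\le4\Lambda_k$, so each $\Lambda_k$ stays at least $1/4$. Hence the process stops after at most $L(2L\log_2R+2)<N$ halvings. Halving $\Lambda_k$ changes $\chi$ only where $\|\hat J_{\ell,k}\|_F>\Lambda_k$. At the end,
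\begin{equation}\label{eq:tight}
\E\chi\ge1-\beta-N^{-3},\qquad \E\big[\chi\,\mathbf 1\{\|\hat J_{\ell,k}\|_F>\Lambda_k\}\big]\ge\gamma\quad\text{for every }k.
\end{equation}

\emph{Step 2: a well-conditioned linear system.} For a tuple of matrices $X=(X_1,\dots,X_\ell)$, viewed as one vector, put
\[
P(x)X=\sum_k\Lambda_k^{-1}J_{\ell,k}X_k\tilde z_{k-1}\in\RR^d .
\]
Define $\hat P$ in the same way from the estimated network. The unknown vector is $X^\star=(\Lambda_kA_k)_k=\Os(\alpha)$. By Lemmas~\ref{lem:pert} and~\ref{lem:cutoff}, on the charts at $\operatorname{supp}\chi$,
\begin{equation}\label{eq:linear}
\hat P=\Os(1),\qquad \hat P-P=\Os(\alpha/R),\qquad \delta:=\hat\theta_\ell-\theta_\ell=\hat PX^\star+\Os(\alpha^2).
\end{equation}
Let $G=\E[\chi\hat P\T\hat P]$. Given a unit vector $X$, choose $k$ with $\|X_k\|_F\ge L^{-1/2}$, and apply Lemma~\ref{lem:cancel} to the matrices $X_i/\Lambda_i$. Together with~\eqref{eq:tight}, it shows that $|\hat PX|\ge1/K$ on a set of $\chi p$-measure at least $\gamma-N^{-10}$. Hence $\|G^{-1}\|=\Os(1)$. Classical statistical queries estimate $G$ within $\Os(R^{-9})$.

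\emph{Step 3: measuring the phase error.} Condition~\eqref{eq:frame} holds with $M=\hat J_{\ell,0}^{-1}$, $U=I$ and $\eta=\alpha/R\le\alpha^2+R^{-2}$. Let $H_j=H^I_{jj}$ and $h_j=\av{H_j\cos2\vartheta_j}$. Since $\ell<L$, Lemma~\ref{lem:moments} gives $h_j=-(1+o(1))/(2d)$. By evenness, $\av{H_j\sin2\vartheta_j}=0$ exactly.

Let $\hat P_j$ be row $j$ of $\hat P$. The functions $\chi\cos2\delta_j$ and $\chi\sin2\delta_j$, and their products with entries of $\hat P_j$, are slow by~\eqref{eq:linear}. Substitute $\hat\theta_{\ell,j}=\theta_{\ell,j}+\delta_j$, use the addition formulas, and apply Lemma~\ref{lem:avg}. This gives
\begin{align*}
\E\big[\chi\cos(2\hat\theta_{\ell,j})H_j(\theta_\ell)\big]&=h_j\,\E[\chi\cos2\delta_j]+\Os(R^{-2}),\\
\E\big[\chi\hat P_j\T\sin(2\hat\theta_{\ell,j})H_j(\theta_\ell)\big]&=h_j\,\E[\chi\hat P_j\T\sin2\delta_j]+\Os(R^{-2}).
\end{align*}
Proposition~\ref{prop:query} measures both left sides within $\Os(\alpha^2+R^{-7/4})$. Since $\delta=\Os(\alpha)$, the first determines $h_j$ to this accuracy. Divide the second by $2h_j$ and sum over $j$. By~\eqref{eq:linear}, we obtain $GX^\star+\Os(\alpha^2+R^{-7/4})$. Solving the linear system gives $\hat X=X^\star+\Os(\alpha^2+R^{-7/4})$.

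Subtract $\hat X_k/\Lambda_k$ from the estimate of layer $k$, and take $5\Lambda_k$ as the new threshold. The parameter bound follows from the accuracy of $\hat X$. The probability bound follows from~\eqref{eq:tight} and part 2 of Lemma~\ref{lem:cutoff}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $\ell=1,\dots,L$, the algorithm applies Proposition~\ref{prop:init}. If $\ell<L$, it then applies Proposition~\ref{prop:refine} three times. Choose $C$ so that the factor hidden in the latter proposition is at most $R^{0.01}/2$. The accuracy of the certificate then improves as
\[
R^{-1/5}\ \longrightarrow\ R^{-0.39}\ \longrightarrow\ R^{-0.77}\ \longrightarrow\ R^{-3/2},
\]
which is what the next layer requires. Each stage thus starts with the same numerical accuracy, and no loss is compounded across layers. The parameter $\beta$ grows additively, to at most $3LN^{-3}\le N^{-2}$. With probability at least $1-L/N$, we end with an $(L,R^{-1/5},N^{-2})$-certificate.

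Some regular point satisfies $\|J_{L,\ell}\|_F\le\Lambda_\ell$ for all $\ell$. By~\eqref{eq:expand}, $\Lambda_\ell\ge R^{(L-\ell)/2}$. This gives the stated accuracy of the hidden layers.

It remains to find $a$. By Lemma~\ref{lem:pert}, $\hat z_L=z_L+\Os(R^{-1/5})$ except with probability $2N^{-2}$, and always $|\hat z_L-z_L|\le2\sqrt d$. By Lemma~\ref{lem:resample}, $\|\E z_Lz_L\T-I/2\|=O(dN^{-20})$. Let $\hat a$ be the estimate of $2\E[y\,\hat z_L]$ given by $d$ classical statistical queries. Then $|\hat a-a|=O(d^{3/2}N^{-2})\le\epsilon$, and
\[
\E(\hat f-f)^2\le2d\,|\hat a-a|^2+2|a|^2\,\E|\hat z_L-z_L|^2=O(d^2N^{-2})\le\epsilon .
\]
There are at most $4L$ calls to the two propositions, each taking time $\poly(R)$. All estimates are stored with $\poly(d,L,\log R)$ bits, so rounding errors are below the errors already allowed. The network is typical with probability $1-o(1)$ by Lemma~\ref{lem:typical}. For $C_0$ large enough, the total success probability is at least $0.99$. \qed

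\end{document}
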